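\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Reversing the hierarchy of compressed sensing guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Recovery guarantees in compressed sensing form a hierarchy: $\ell_2/\ell_2$ implies $\ell_2/\ell_1$, which implies $\ell_1/\ell_1$, and so on. We ask whether these implications can be reversed if one may randomize the columns of the measurement matrix. We show that every uniform $\ell_1/\ell_1$ scheme with sparsity $k$ and $m$ rows gives a nonuniform $\ell_2/\ell_2$ scheme with approximation factor $O(\sqrt{m/k})$. The new scheme uses $O(1)$ copies of the matrix, with randomly permuted and reweighted columns, and $O(1)$ further rows. It calls the given decoder $O(1)$ times as a black box. No restricted isometry or quotient property is assumed. More generally, the exponent in which the error is measured can be raised at constant cost, and the exponent in which the tail is measured can be raised from $q\le1$ to $2$ at cost $(m/k)^{1/q-1/2}$. When $m\simeq k\log(n/k)$, we show that in the worst case no decoder for these measurements has smaller cost. If the given scheme is only nonuniform, raising the tail exponent can cost a power of $n$.
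\end{abstract}

\section{Introduction}\label{sec:intro}

A {\em recovery scheme} consists of a matrix $\Phi\in\R^{m\times n}$ and a decoder $\cR$ that estimates $x\in\R^n$ from $\Phi x$. Write $\sigma_k(x)_q$ for the $\ell_q$ distance from $x$ to the set of $k$-sparse vectors. The scheme has the {\em $\ell_p/\ell_q$ guarantee}, with sparsity $k$ and factor $C\ge1$, if
\begin{equation}\label{eq:guarantee}
\|x-\cR(\Phi x)\|_p\le C k^{\frac1p-\frac1q}\sigma_k(x)_q .
\end{equation}
It is {\em uniform} if one pair $(\Phi,\cR)$ satisfies \eqref{eq:guarantee} for all $x$. It is {\em nonuniform}, with failure probability $\delta$, if the pair is random and each fixed $x$ violates \eqref{eq:guarantee} with probability at most $\delta$.

Morgan and Nelson \cite{MN16} ordered these guarantees by strength. They showed that when $s\le r\le p$ and $s\le q$, truncating the output of any $\ell_p/\ell_q$ scheme gives an $\ell_r/\ell_s$ scheme. Both exponents can therefore be lowered. We ask whether they can be raised. For instance, can an arbitrary $\ell_1/\ell_1$ scheme be used for $\ell_2/\ell_2$ recovery?

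The matrix must be allowed to change, because a fixed matrix needs $\Omega(n)$ rows for $\ell_2/\ell_2$ recovery with a constant factor \cite{CDD09}. It must not change arbitrarily, or one could discard $\Phi$ and use a known scheme. We allow the following. A {\em scrambler} is a random $n\times n$ matrix $M$ with $M\be_i=\theta_i\be_{\pi(i)}$, where $\pi$ is a uniform permutation, the $\theta_i$ are uniform on $[-2,-1]\cup[1,2]$, and all these choices are independent. A {\em $t$-fold scrambling} of $\Phi$ is obtained by stacking $\Phi M_1,\dots,\Phi M_t$, for independent scramblers $M_j$, and at most $t$ further rows. If $\Phi$ is random, each block uses an independent copy of it. For constant $t$, scrambling preserves the number of rows, the column sparsity and the time for matrix-vector multiplication, up to constant factors.

The closest earlier results make geometric assumptions on $\Phi$. If $\Phi$ has the restricted isometry property (RIP), then random column signs make it a Johnson--Lindenstrauss map \cite{KW11}, and hence a matrix for nonuniform $\ell_2/\ell_2$ recovery \cite{CDD09}. For Gaussian and similar matrices, the {\em quotient property} shows that $\ell_1$-minimization already attains this guarantee \cite{Woj10,DPW09}. Brugiapaglia and Adcock \cite{BA18} bound the quotient constant by $\sqrt{m/k}$ divided by a normalized smallest singular value of $\Phi$, and deduce robustness to unknown noise under RIP or a robust null space property. A recovery guarantee alone is a weaker assumption: it does not imply RIP, even after row operations \cite{CCW16}. We assume only \eqref{eq:guarantee}.

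Throughout, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $q$ and $s$, and $k$ is at least a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Let $0<q\le1$, $q\le s\le2$, $s\le r<\infty$ and $0<\delta<1/2$. Let $(\Phi,\cR)$ be a uniform $\ell_q/\ell_q$ scheme with $m$ rows, sparsity $k$ and factor $C$. Then for some $t\lesssim r+\log(1/\delta)$, a $t$-fold scrambling of $\Phi$ supports a nonuniform $\ell_r/\ell_s$ scheme with sparsity $\Omega(k)$, failure probability $\delta$ and factor
$$O\big(C\,(m/k)^{\frac1q-\frac1s}\big).$$
Its decoder makes $t$ calls to $\cR$ and multiplies $\Phi$ by $t$ vectors, each $k$-sparse.

When $s=q$, the same holds for every $0<q\le2$, and $(\Phi,\cR)$ may be nonuniform with failure probability $1/10$.
\end{theorem}

Given tables for the scramblers, the decoder's remaining work is $O(tk)$ real operations plus time linear in the supports of the outputs of $\cR$. Sublinear decoding time is therefore preserved when columns of $\Phi$ can be read quickly. Taking $r\simeq\log k$ gives the $\ell_\infty/\ell_2$ guarantee from $O(\log k)$ copies.

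The second part of the theorem, together with \cite{MN16}, says that for nonuniform schemes and fixed $q\le2$, all the guarantees $\ell_r/\ell_q$ with $q\le r<\infty$ are equivalent under $O(1)$-fold scrambling. In particular, $\ell_1/\ell_1$ is as strong as $\ell_2/\ell_1$.

The proof has two steps. First, for {\em every} matrix with $m$ rows, a randomly signed tail has the same measurements as a vector whose $\ell_1$ norm is at most about $\sqrt m$ times the tail's $\ell_2$ norm. A uniform decoder must succeed on that vector too, which raises the tail exponent. Second, we add random decoy coordinates before calling the decoder. The decoder cannot tell a true coordinate from a decoy, so it cannot concentrate its error on the true ones. This raises the error exponent.

We record two consequences. The first uses only the first step and leaves the decoder unchanged. The second moves the loss from the factor to the sparsity.

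\begin{corollary}\label{cor:signs}
Let $(\Phi,\cR)$ be a uniform $\ell_2/\ell_1$ scheme with $m$ rows, sparsity $k$ and factor $C$. If $D$ is a diagonal matrix of independent random signs, then for all $x$,
$$\E\|x-D\cR(\Phi Dx)\|_2\le\big(2+C\sqrt{m/k}\big)\,\sigma_k(x)_2 .$$
\end{corollary}

\begin{corollary}\label{cor:eps}
Let $0<\eps<1$. A uniform $\ell_1/\ell_1$ scheme with $m$ rows, sparsity $k$ and factor $O(1)$ gives, by an $O(\log(2m/(\eps k)))$-fold scrambling, an $\ell_2/\ell_2$ scheme with factor $1+\eps$ and failure probability $1/10$. Its sparsity can be any $k_0\le c\eps k^2/m$, where $c>0$ is a constant.
\end{corollary}

\subsection{The cost of raising the tail exponent}\label{sec:cost}

For $q=1$ and the optimal number of rows $m\simeq k\log(n/k)$, Theorem~\ref{thm:main} loses $\sqrt{\log(n/k)}$. RIP matrices lose nothing, so one might suspect that the loss comes from treating $\cR$ as a black box. In fact it can be forced by the matrix.

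\begin{theorem}\label{thm:tight}
Fix $0<q\le1$.
\begin{enumerate}
\item[(a)] If the decoder may be inefficient, the factor in Theorem~\ref{thm:main} for $s=2$ can be replaced by
$$O\big(C\,(m/k)^{\frac1q-1}\sqrt{\log(2n/k)}\big).$$
\item[(b)] Fix $t$ and let $n\to\infty$. Suppose that $m\le\sqrt n/(200t)$ and that $m/k$ lies between a large constant times $\log n$ and $n^{o(1)}$. Then there is a uniform $\ell_q/\ell_q$ scheme with $m$ rows, sparsity $k$ and factor $O(1)$ with the following property. Any $\ell_2/\ell_2$ scheme on a $t$-fold scrambling of its matrix, with sparsity $\Omega(k)$ and failure probability $1/3$, has factor
$$\Omega\big((m/k)^{\frac1q-1}\sqrt{\log(n/k)/t}\big).$$
\end{enumerate}
\end{theorem}

At $m\simeq k\log(n/k)$ these bounds agree with Theorem~\ref{thm:main}, so the black-box decoder is optimal there for every $q\le1$. Uniformity of the given scheme is also needed: without it, raising the tail exponent from $q$ to $s$ can cost $n^{1/q-1/s-o(1)}$ (Theorem~\ref{thm:nonuniform}). Both lower bounds hold for all decoders and all choices of the further rows. They concern scramblings, and we make no claim about transformations tailored to $\Phi$.

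\section{Main result}\label{sec:main}

For $S\subseteq[n]$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Logarithms are natural. The letter $D$ always denotes a diagonal matrix of independent uniform signs. We use the following standard facts; see \cite[Chapters 2 and 3]{FR13} and \cite{MN16}.

\begin{fact}\label{fact:standard}
Let $0<a\le b$ and $v\in\R^n$.
\begin{enumerate}
\item[(i)] If $v$ is $k$-sparse, then $\|v\|_a\le k^{1/a-1/b}\|v\|_b$.
\item[(ii)] $\sigma_k(v)_b\le k^{1/b-1/a}\|v\|_a$, and hence $\sigma_{2k}(v)_b\le k^{1/b-1/a}\sigma_k(v)_a$.
\item[(iii)] If $\Phi$ has $m$ rows, some minimizer of $\|z\|_1$ subject to $\Phi z=\Phi v$ is $m$-sparse.
\end{enumerate}
\end{fact}

Replacing the tail by another vector with the same measurements is the idea behind the quotient property \cite{Woj10}. With random signs, a replacement exists for every matrix.

\begin{lemma}\label{lem:signs}
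For any $\Phi\in\R^{m\times n}$ and $e\in\R^n$ there is a random vector $v$, determined by $D$, such that
$$\Phi v=\Phi De,\qquad \E\|v\|_1\le\sqrt m\,\|e\|_2,\qquad \E\|v\|_2\le\|e\|_2 .$$
\end{lemma}

\begin{proof}
Let $\chi$ be the diagonal of $D$, let $A=\Phi\diag(e)$, and let $P$ be the orthogonal projection onto the row space of $A$. Set $v=\diag(e)P\chi$. Then $\Phi v=AP\chi=A\chi=\Phi De$, and $\E v_i^2=e_i^2P_{ii}$. The $\ell_2$ bound follows from $P_{ii}\le1$. Since $\sum_iP_{ii}\le m$, Cauchy--Schwarz gives $\E\|v\|_1\le\sum_i|e_i|\sqrt{P_{ii}}\le\sqrt m\|e\|_2$.
\end{proof}

Call a random pair $(\Psi,\cQ)$ a {\em $(q,s)$-estimator} of order $k$ and factor $L\ge1$ if, for each $k$-sparse $f$ and each $e\in\R^n$, with probability at least $9/10$,
\begin{equation}\label{eq:estimator}
\|\cQ(\Psi(f+e))-f\|_q\le Lk^{\frac1q-\frac1s}\|e\|_s .
\end{equation}
The error is measured against $f$ alone, so this notion is useful even when $q<s$.

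\begin{lemma}\label{lem:estimators}
Let $0<q\le1$, and let $(\Phi,\cR)$ be a uniform $\ell_q/\ell_q$ scheme with $m$ rows, sparsity $k$ and factor $C$.
\begin{enumerate}
\item[(a)] For $q\le s\le2$, the pair $(\Phi D,D\cR)$ is a $(q,s)$-estimator of order $k$ and factor $O(C(m/k)^{1/q-1/s})$.
\item[(b)] For some $\cQ$, the pair $(\Phi D,\cQ)$ is a $(q,2)$-estimator of order $\lfloor k/2\rfloor$ and factor $O(C(m/k)^{1/q-1}\sqrt{\log(2n/k)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $e=e'+e''$, where $e'$ holds the $m$ largest entries in magnitude. By Fact~\ref{fact:standard}, $\|e'\|_q\le m^{1/q-1/s}\|e\|_s$ and $\|e''\|_2\le m^{1/2-1/s}\|e\|_s$. By Lemma~\ref{lem:signs} and Markov's inequality, with probability at least $9/10$ there is $v''$ with $\Phi v''=\Phi De''$ and $\|v''\|_1\le10m^{1-1/s}\|e\|_s$. We may take $v''$ to be $m$-sparse, and then $\|v''\|_q\le10m^{1/q-1/s}\|e\|_s$.

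Put $v=De'+v''$. Then $y=\Phi D(f+e)$ equals $\Phi(Df+v)$, and $\sigma_k(Df+v)_q\le\|v\|_q$. The guarantee applies to $Df+v$ because it is uniform. Hence
$$\|D\cR(y)-f\|_q^q\le\|\cR(y)-(Df+v)\|_q^q+\|v\|_q^q\le(C^q+1)\cdot11\,m^{1-\frac qs}\|e\|_s^q .$$

(b) On the range of $\Phi$ define the norm $\|y\|_*=\min\{\|v\|_1:\Phi v=y\}$. Let $z$ be $k$-sparse, and let $v$ be an $m$-sparse minimizer for $y=\Phi z$. Since $\cR(\Phi v)=\cR(\Phi z)=z$, we have $\|z-v\|_q\le C\|v\|_q$. Thus
\begin{equation}\label{eq:star}
\|z\|_q\lesssim Cm^{\frac1q-1}\|\Phi z\|_* .
\end{equation}
For each subspace spanned by $k$ columns of $\Phi$, take a $\frac12$-net of its dual unit ball, of size at most $5^k$, and extend these functionals by Hahn--Banach. We obtain at most $\binom nk5^k$ functionals $\varphi$ of norm at most $1$. The seminorm $N(y)=\max_\varphi|\varphi(y)|$ satisfies $N(\Phi z)\ge\frac12\|\Phi z\|_*$ for all $k$-sparse $z$.

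As $|\varphi(\Phi\be_i)|\le1$ for every $i$, Hoeffding's inequality and a union bound give $N(\Phi De)\lesssim\sqrt{k\log(2n/k)}\,\|e\|_2$ with probability at least $9/10$. Let $\cQ(y)=Dg$, where $g$ minimizes $N(y-\Phi g)$ among $\lfloor k/2\rfloor$-sparse vectors. For $y=\Phi D(f+e)$ the vector $Df$ is a candidate, so $N(\Phi(g-Df))\le2N(\Phi De)$. Apply \eqref{eq:star} to $z=g-Df$.
\end{proof}

The next lemma explains why decoys help. The mixture decomposition in its proof is the ``clones'' technique of Feldman, McMillan and Talwar \cite{FMT21}, from the analysis of privacy amplification by shuffling.

\begin{lemma}\label{lem:clones}
Let $v_1,\dots,v_n$ be independent with laws $\mu_1,\dots,\mu_n$. Let $\pi$ be an independent uniform permutation, and define $u$ by $u_{\pi(j)}=v_j$. Let $w\in\R^n$ be computed from $u$ and independent randomness. Fix a threshold, and call $j$ {\em wrong} if $|w_{\pi(j)}-v_j|$ is at least that threshold.

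Suppose that $i\notin J$, that $|J|\ge h$, and that $\mu_j\ge\omega\mu_i$ as measures for all $j\in J$, where $0<\omega<1$. Then for every $N\ge0$,
$$\Pr\big(i\text{ is wrong, and at most $N$ elements of }J\cup\{i\}\text{ are wrong}\big)\le\frac N{\omega h}.$$
\end{lemma}

\begin{proof}
For $j\in J$ write $\mu_j=\omega\mu_i+(1-\omega)\nu_j$, with $\nu_j$ a probability measure, and sample $v_j$ by first choosing a component. Let $K$ consist of $i$ and those $j$ that chose $\mu_i$. Condition on $K$. For any permutation $\tau$ that moves only elements of $K$, the map $(v,\pi)\mapsto(v\circ\tau,\pi\circ\tau)$ preserves the law of $(v,\pi)$ and leaves $u$ unchanged. The events ``$j$ is wrong'', $j\in K$, are therefore exchangeable. So the conditional probability that $i$ is wrong while at most $N$ elements of $K$ are wrong is at most $N/|K|$. Finally, $|K|-1$ is binomial with parameters $|J|$ and $\omega$, which gives $\E(1/|K|)\le1/(\omega(|J|+1))$.
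\end{proof}

The further rows of the scrambling serve only to choose the size of the decoys. For this we use the tail estimator of Nakos and Song \cite{NS19}, and include a proof of the version we need.

\begin{lemma}\label{lem:tail}
Let $0<s\le2$ and $1\le\kappa\le h/1600$. From $t$ random linear measurements of $x$ one can compute a number $\beta$ such that, with probability at least $1-\exp(-t/6)$,
\begin{equation}\label{eq:beta}
h^{-1/s}\sigma_h(x)_s\le\beta\lesssim h^{-1/s}\sigma_\kappa(x)_s .
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ contain each index independently with probability $\rho=80/h$. Measure $\sum_{i\in B}\zeta_ix_i$, with $\zeta_i$ independent standard symmetric $s$-stable variables. Given $B$, the result is distributed as $\zeta\|x_B\|_s$, with $\zeta$ of the same law. Each of the following events has probability at least $19/20$.
\begin{itemize}
\item $1/K_s\le|\zeta|\le K_s$, for a suitable constant $K_s$.
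\item $B$ avoids the $\kappa$ largest entries of $x$.
\item The other entries contribute at most $20\rho\,\sigma_\kappa(x)_s^s$ to $\|x_B\|_s^s$.
\item $\|x_B\|_s^s\ge\frac\rho2\sigma_h(x)_s^s$.
\end{itemize}
For the last event, cap the numbers $|x_i|^s$ at the $h$th largest of them, and let $U$ be the capped sum. Then $U\ge\sigma_h(x)_s^s$, and each term is at most $U/h$. The capped sum over $B$ has mean $\rho U$ and variance at most $\rho U^2/h$, so Chebyshev's inequality applies.

Thus $K_s$ times the absolute value of the measurement satisfies \eqref{eq:beta} with probability at least $4/5$. Take the median of $t$ repetitions.
\end{proof}

We can now turn an estimator into a recovery scheme. As in \cite{NS19}, we first identify the large coordinates, missing each with a probability that decays with its size, and then estimate them. Here both stages are carried out by the black box.

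\begin{theorem}\label{thm:boost}
Let $0<q,s\le2$, $s\le r<\infty$ and $t\ge16r/q$. Let $(\Psi,\cQ)$ be a $(q,s)$-estimator of order $k$ and factor $L$. Then a $2t$-fold scrambling of $\Psi$ supports an $\ell_r/\ell_s$ scheme with sparsity $\kappa=\lfloor k/11200\rfloor$, factor $O(L)$ and failure probability $O(\exp(-t/25))$. Its decoder calls $\cQ$ at most once for each block.
\end{theorem}

\begin{proof}
Set $h=\lfloor k/7\rfloor$, $\alpha=q/2$ and $\gamma=\alpha/25600$. Let $H$ index the $h$ largest entries of $x$ in magnitude. Compute $\beta$ by Lemma~\ref{lem:tail}, condition on a value satisfying \eqref{eq:beta}, and put
$$b=2L\beta\,\big(k/(\gamma h)\big)^{1/q}.$$
If $\beta=0$, then $x$ is $h$-sparse. Each block then recovers $x$ exactly with probability at least $9/10$, and we output the coordinatewise median. Assume from now on that $b>0$.

\medskip\noindent{\em Calls.} A call takes a set $Z$ with $|Z|\le6h$ and a distribution on $\R$. It uses a fresh block $\Psi M$ and that block's decoder $\cQ$. Draw independent decoys $z_j$ from the distribution for $j\in Z$, and set $z_j=0$ otherwise. Define
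$$v_j=\theta_jx_j+z_j,\qquad u_{\pi(j)}=v_j .$$
We can compute $\Psi u=\Psi Mx+\sum_{j\in Z}z_j\Psi\be_{\pi(j)}$ from the measurements. Let $w=\cQ(\Psi u)$. The call returns $\tilde x$, where $\tilde x_j=(w_{\pi(j)}-z_j)/\theta_j$. With $\xi_j=|w_{\pi(j)}-v_j|$, we have $|\tilde x_j-x_j|\le\xi_j$.

The restriction of $u$ to $\pi(H\cup Z)$ is $k$-sparse. The rest of $u$ has $\ell_s$ norm at most $2\sigma_h(x)_s\le2k^{1/s}\beta$. As $(\Psi,\cQ)$ is independent of $u$, \eqref{eq:estimator} shows that with probability at least $9/10$,
\begin{equation}\label{eq:good}
\sum_{j\in H\cup Z}\xi_j^q+\sum_{j\notin H\cup Z}|w_{\pi(j)}|^q\le k(2L\beta)^q=\gamma hb^q .
\end{equation}
A call satisfying \eqref{eq:good} is {\em good}. In a good call, at most $\gamma h\lambda^{-q}$ indices $j\in H\cup Z$ have $\xi_j\ge\lambda b$. By Hoeffding's inequality, at least $3t/4$ of $t$ independent calls are good, except with probability $\exp(-t/25)$.

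We will use one calculation twice. If $\lambda\ge1$ and each of $t$ independent events has probability at most $\lambda^{-\alpha}/256$, then the probability that at least $t/4$ of them occur is at most
\begin{equation}\label{eq:amplify}
2^t(\lambda^{-\alpha}/256)^{t/4}\le2^{-t}\lambda^{-2r}.
\end{equation}

\medskip\noindent{\em Identification.} Make $t$ calls with $Z=[2h]$ and decoy density
$$\psi(z)=\frac{\alpha}{2b}\Big(1+\frac{|z|}b\Big)^{-1-\alpha}.$$
Each call gives a list $\{j\notin[2h]:|\tilde x_j|>b\}$. Replace any list with more than $2h$ elements by the empty list. By \eqref{eq:good}, this never affects a good call. Let $S$ consist of $[2h]$ and the indices that appear in at least $t/2$ lists. Then $2h\le|S|\le6h$.

Consider $i\in H\setminus[2h]$ with $|x_i|=\lambda b$ and $\lambda\ge2$. In each call, $v_i$ has density $1/(2\lambda b)$ on the set $\{\lambda b\le|v|\le2\lambda b\}$. Let $J=[2h]\setminus H$, so that $|J|\ge h$. For $j\in J$ we have $|\theta_jx_j|\le2\lambda b$. The density of $v_j$ on the same set is therefore at least $\psi(4\lambda b)\ge\frac\alpha{2b}(5\lambda)^{-1-\alpha}$. Hence Lemma~\ref{lem:clones} applies with $\omega=\alpha\lambda^{-\alpha}/25$.

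If a good call omits $i$ from its list, then $\xi_i\ge\lambda b/2$, and at most $4\gamma h\lambda^{-2\alpha}$ elements of $J\cup\{i\}$ have an error this large. So
$$\Pr(\text{the call is good and omits }i)\le\frac{4\gamma\lambda^{-2\alpha}}{\omega}=\frac{\lambda^{-\alpha}}{256}.$$
Let $G_1$ be the event that at least $3t/4$ of these calls are good. If $G_1$ holds and $i\notin S$, then at least $t/4$ good calls omit $i$. By \eqref{eq:amplify},
$$\E\Big(\mathbf 1_{G_1}\sum_{i\in H\setminus S,\ |x_i|\ge2b}|x_i|^r\Big)\le2^{-t}hb^r .$$
By Markov's inequality, except with probability $O(\exp(-t/25))$, the event $G_1$ holds and
\begin{equation}\label{eq:missed}
\|x_{H\setminus S}\|_r^r\le hb^r+h(2b)^r .
\end{equation}

\medskip\noindent{\em Estimation.} Condition on an outcome of the first stage in which $G_1$ and \eqref{eq:missed} hold. Let $W=4(\max\|\tilde x\|_\infty+h^{1/q}b)$, with the maximum taken over the calls made so far. One of those calls is good, so $W\ge4\|x\|_\infty$.

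Make $t$ more calls, with $Z=S$ and decoy density $\exp(-|z|/W)/(2W)$. For $i\in S$ let $\hat x_i$ be the median of the $t$ new values $\tilde x_i$. Set $\hat x_i=0$ for $i\notin S$, and output $\hat x$.

Since $|\theta_jx_j|\le W/2$, the density of each $v_j$ with $j\in S$ is within a factor $\exp(1/2)$ of the decoy density. For $i\in S$, Lemma~\ref{lem:clones} thus applies with $J=S\setminus\{i\}$ and $\omega=1/3$. For $\lambda\ge1$ it gives
$$\Pr(\text{the call is good and }\xi_i\ge\lambda b)\le3\gamma\lambda^{-q}\le\lambda^{-\alpha}/256 .$$
Let $G_2$ be the event that at least $3t/4$ of the new calls are good, and let $Y_i=\mathbf 1_{G_2}|\hat x_i-x_i|/b$. If $Y_i>\lambda$, then at least $t/4$ good calls have $\xi_i\ge\lambda b$. By \eqref{eq:amplify},
$$\E(Y_i^r-1)_+\le2^{-t}\int_1^\infty r\lambda^{r-1}\lambda^{-2r}\,d\lambda=2^{-t}.$$
Hence $\|(x-\hat x)_S\|_r^r\le2|S|b^r\le12hb^r$, except with probability $O(\exp(-t/25))$.

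\medskip\noindent{\em Total error.} Combining this with \eqref{eq:missed} gives $\|x-\hat x\|_r^r\le14h(2b)^r+\sigma_h(x)_r^r$. Since $r\ge s$ and $2\kappa\le h\le3200\kappa$,
\begin{align*}
\|x-\hat x\|_r&\lesssim h^{\frac1r}L\beta+\sigma_{2\kappa}(x)_r&&\text{(definition of $b$)}\\
&\lesssim L\kappa^{\frac1r-\frac1s}\sigma_\kappa(x)_s&&\text{(\eqref{eq:beta} and Fact~\ref{fact:standard}(ii))},
\end{align*}
with constants that do not depend on $r$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:tight}(a)]
Apply Theorem~\ref{thm:boost} to the two estimators of Lemma~\ref{lem:estimators}. If $M$ is a scrambler then so is $DM$, so a scrambling of $\Phi D$ is a scrambling of $\Phi$. For the case $s=q$, note that $\sigma_k(f+e)_q\le\|e\|_q$. An $\ell_q/\ell_q$ scheme with failure probability $1/10$ is therefore already a $(q,q)$-estimator of factor $O(C)$.
\end{proof}

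\begin{proof}[Proof of Corollary~\ref{cor:signs}]
Write $x=f+e$ with $f$ $k$-sparse and $\|e\|_2=\sigma_k(x)_2$, and take $v$ from Lemma~\ref{lem:signs}. The guarantee for $Df+v$ gives $\|\cR(\Phi Dx)-Dx\|_2\le Ck^{-1/2}\|v\|_1+\|v\|_2+\|e\|_2$. Take expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Theorem~\ref{thm:main} gives $\ell_r/\ell_2$ schemes of sparsity $\kappa\simeq k$ with a factor $B\simeq\sqrt{m/k}$ that does not depend on $r$. Take $\eta=\eps/(100B^2)$, $r=2+2\log(1/\eta)$ and $k_0\le\eta\kappa/3$. Let $\hat x$ be the output and $\tau=\sigma_{k_0}(x)_2$. By Fact~\ref{fact:standard}(i), on any set of at most $3k_0$ indices the $\ell_2$ norm of $x-\hat x$ is at most $B\eta^{1/2-1/r}\tau\le\Delta:=\sqrt\eps\,\tau/3$.

Let $U$ index the $k_0$ largest entries of $x$, and let $V$ index the $2k_0$ largest entries of $\hat x$. Since $|V\setminus U|\ge2|U\setminus V|$, we have $\|\hat x_{U\setminus V}\|_2\le\|\hat x_{V\setminus U}\|_2/\sqrt2$. It follows that $\|x_{U\setminus V}\|_2\le\|x_{V\setminus U}\|_2/\sqrt2+2\Delta$. The output $\hat x_V$ therefore satisfies
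$$\|x-\hat x_V\|_2^2\le\Delta^2+\tau^2+\|x_{U\setminus V}\|_2^2-\|x_{V\setminus U}\|_2^2\le\tau^2+9\Delta^2=(1+\eps)\tau^2 .\qedhere$$
\end{proof}

\section{Lower bounds}\label{sec:lower}

Following Price and Woodruff \cite{PW11}, we view the measurements of a sparse vector plus Gaussian noise as a communication channel. Fix $0<s\le2$, a sparsity $\kappa$ and a factor $C$. Assume that $\ell=\lfloor n/\kappa\rfloor$ exceeds a large constant, and fix $\kappa$ disjoint groups of $\ell$ indices. Let $f$ have one nonzero entry in each group, with independent uniform positions and signs, and with magnitude
$$T=K C(n/\kappa)^{1/s},$$
where $K$ is a large constant depending on $s$. The entries of $f$ are uncorrelated and have variance at most $T^2/\ell$. Below, $g$ and $g'$ are independent standard Gaussian vectors, and $I$ denotes mutual information.

\begin{lemma}\label{lem:fano}
Suppose an $\ell_s/\ell_s$ scheme has sparsity $\kappa$, factor $C$ and failure probability $1/3$. Suppose its matrix consists of a random matrix $A$ and at most $t$ further rows, and that $AA^\top\succeq\tau^2\mathrm{Id}$ with probability at least $15/16$. Then on any event of probability at least $15/16$ on which this inequality holds, some realization of $A$ satisfies
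$$\kappa\log(n/\kappa)\lesssim I(f;Af+\tau g')+t\log(1+T^2/\ell).$$
\end{lemma}

\begin{proof}
Run the scheme on $x=f+g$. With probability at least $15/16$ we have $\|g\|_s^s\le16n$. As $2/3-2/16>1/2$, we can fix the randomness of the scheme, within the given event, so that $\|\hat x-f\|_s^s\lesssim C^sn$ with probability at least $1/2$.

In each group, guess the position where $|\hat x_i|$ is largest. A wrong guess contributes at least $(T/2)^s$ to $\|\hat x-f\|_s^s$. For large $K$, at least half of the guesses are therefore right with probability at least $1/2$. Guesses independent of $f$ achieve this with probability at most $2^\kappa\ell^{-\kappa/2}$. By data processing, the measurements carry at least $\frac12\log(2^{-\kappa}\ell^{\kappa/2})-\log2\gtrsim\kappa\log(n/\kappa)$ information about $f$.

By row operations, we may take the further rows to be orthonormal and orthogonal to the rows of $A$. Their noise is then independent of $Ag$, and each carries information at most $\frac12\log(1+T^2/\ell)$. Finally, $Ag$ is distributed as $\tau g'$ plus an independent Gaussian vector, so $I(f;Af+Ag)\le I(f;Af+\tau g')$.
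\end{proof}

Our hard matrix is the sum of an expander matrix and a hashing matrix. The expander part dominates in $\ell_q$ and provides the uniform guarantee. The hashing part dominates in $\ell_2$, so it lets through enough Gaussian noise to mask the expander part.

We use the standard existence result for lossless expanders \cite[Chapter 13]{FR13}. There are absolute integer constants $c_1,c_2\ge16$ such that, if $d\ge c_1\log(2n/k)$ and $m=c_2kd$, then there are $d$-element sets $\Gamma_1,\dots,\Gamma_n\subseteq[m]$ of which any $j\le2k$ cover at least $3dj/4$ points.

\begin{theorem}\label{thm:lower}
Let $0<q\le1$, let $d$ and $m$ be as above, and let $n\ge(200tm)^2$. There is a uniform $\ell_q/\ell_q$ scheme with $m$ rows, sparsity $k$ and factor $11^{1/q}$ with the following property. If a $t$-fold scrambling of its matrix supports an $\ell_2/\ell_2$ scheme with sparsity $\kappa\le k$, factor $C$ and failure probability $1/3$, then
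\begin{equation}\label{eq:lower}
\log(n/\kappa)\lesssim t\log(Cm/\kappa)+tC^2\,\frac k\kappa\,d^{\,2-\frac2q}.
\end{equation}
\end{theorem}

\begin{proof}
Let $F$ be an $m\times n$ matrix whose columns are standard basis vectors, each used $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times. Let $E$ have columns $E_i=\pm(4/d)^{1/q}\mathbf 1_{\Gamma_i}$. Since $d\ge16$,
$$\|E_i\|_2^2=4^{2/q}d^{1-2/q}\le1 .$$
For random signs we have $\E\|FE^\top\|_{\mathrm F}^2\le n$. Fix signs for which $\|FE^\top\|_{\mathrm F}\le\sqrt n$, and put $\Phi=E+F$.

\medskip\noindent{\em The uniform guarantee.} We adapt the argument of Berinde et al.\ \cite{BGIKS08} for $q=1$. Let $z$ be $2k$-sparse, and order its support by decreasing $|z_i|$. Call a point of $\Gamma_i$ a repeat if it lies in the set of an earlier index. The first $j$ sets contain at most $dj/4$ repeats in total. Give a repeat in $\Gamma_i$ weight $|z_i|^q$. By summation by parts, the repeats have total weight at most $\frac d4\|z\|_q^q$.

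In each row of $Ez$, the $q$th power of the absolute value is at least that of the first term minus those of the later terms. Thus $\|Ez\|_q^q\ge\frac4d(d-\frac d2)\|z\|_q^q=2\|z\|_q^q$. Also $\|Fz\|_q^q\le\|z\|_q^q$. We conclude that
$$\|\Phi z\|_q^q\ge\|z\|_q^q\quad\text{for $2k$-sparse $z$},\qquad\|\Phi z\|_q^q\le5\|z\|_q^q\quad\text{for all }z .$$
Let $\cR(y)$ minimize $\|y-\Phi z\|_q$ over $k$-sparse $z$. If $x'$ is a best $k$-sparse approximation of $x$, then $\|\cR(\Phi x)-x'\|_q^q\le2\|\Phi(x-x')\|_q^q\le10\sigma_k(x)_q^q$. This gives the factor $11^{1/q}$.

\medskip\noindent{\em The noise.} Let $A$ be the stack of the blocks $\Phi M_j$. Each diagonal block of $AA^\top$ dominates $\Phi\Phi^\top\succeq(\lfloor n/m\rfloor-2\sqrt n)\mathrm{Id}$. Each off-diagonal block is a sum of $n$ independently signed matrices of Frobenius norm at most $16$. By Markov's inequality, the off-diagonal part has Frobenius norm at most $64t\sqrt n$ with probability at least $15/16$. On that event, since $n\ge(200tm)^2$,
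$$AA^\top\succeq\tau^2\mathrm{Id},\qquad\tau^2=n/(2m).$$
Fix the realization of $A$ given by Lemma~\ref{lem:fano} for $s=2$. Here $T^2/\ell\lesssim C^2$.

\medskip\noindent{\em The information.} The noise $\tau g'$ has independent entries, so $I(f;Af+\tau g')$ is at most the sum of the informations carried by the $tm$ rows. Fix a row. Let $X$ be its entry of $Af$, and let $X'$ be the part of $X$ that comes from $E$. Let $Z$ indicate that the support of $f$ meets one of the at most $2n/m$ columns that $F$ sends to this row. Then $\Pr(Z=1)\le p:=4\kappa/m\le1/2$, and $X=X'$ when $Z=0$.

Conditioning on $Z$ costs at most its entropy. Apply the Gaussian capacity bound in each of the two cases, and use that $p\log(1+a/p)$ increases with $p$. The row then carries information at most
$$p\log\frac3p+\frac p2\log\Big(1+\frac{\E X^2}{p\tau^2}\Big)+\frac{\E X'^2}{2\tau^2}.$$
The entries of $f$ are uncorrelated with variance $O(C^2)$. Summing over the rows gives $\sum\E X^2\lesssim C^2tn$ and $\sum\E X'^2\lesssim C^2tn\,d^{1-2/q}$. By concavity of the logarithm,
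$$I(f;Af+\tau g')\lesssim t\kappa\log(Cm/\kappa)+tC^2m\,d^{1-\frac2q}.$$
Substitute $m=c_2kd$, apply Lemma~\ref{lem:fano}, and divide by $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
Use Theorem~\ref{thm:lower} with $d=\lfloor m/(c_2k)\rfloor$, padding the matrix with zero rows. We may assume $\kappa\le k$. We may also assume $C\le n^{o(1)}$, as otherwise the claim is immediate. Then the first term on the right of \eqref{eq:lower} is $o(\log n)$, while the left side is at least $\frac12\log n$. Hence $tC^2\gtrsim(\kappa/k)\,d^{2/q-2}\log(n/k)$.
\end{proof}

Finally we turn to nonuniform schemes. The replacement vector in Lemma~\ref{lem:signs} depends on $\Phi$, so a nonuniform guarantee says nothing about it. The following example shows that no other argument can take its place.

\begin{theorem}\label{thm:nonuniform}
Fix $0<q\le1$, $q<s\le2$ and $t$. Let $n\to\infty$, and let $\kappa\le k\le n^{o(1)}$ with $\kappa/t$ at least a large constant. There is a nonuniform $\ell_q/\ell_q$ scheme with $O(k\log n)$ rows, sparsity $k$, factor $O(1)$ and failure probability $1/10$ with the following property. Any $\ell_s/\ell_s$ scheme on a $t$-fold scrambling of its matrix, with sparsity $\kappa$ and failure probability $1/3$, has factor $C\ge n^{1/q-1/s-o(1)}$.
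\end{theorem}

\begin{proof}
Take a uniform $\ell_q/\ell_q$ scheme with factor $O(1)$ and $m\lesssim k\log n$ linearly independent rows, for instance from Theorem~\ref{thm:lower}. Choose $m$ columns with the largest determinant in absolute value. After row operations and reordering, the matrix is $[\mathrm{Id}\mid B]$, and Cramer's rule gives $|B_{ij}|\le1$. Let $\Lambda=(n/m)^{1/q}$ and $\Phi=[\Lambda\,\mathrm{Id}\mid B]\,\Pi$, where $\Pi$ is a uniform permutation matrix.

We have $\Phi x=[\mathrm{Id}\mid B]x'$, where $x'$ is $\Pi x$ with its first $m$ entries multiplied by $\Lambda$. Moreover $\E\sigma_k(x')_q^q\le(1+\Lambda^qm/n)\sigma_k(x)_q^q=2\sigma_k(x)_q^q$. Undoing the multiplication does not increase the error. Decoding $x'$ thus gives the required nonuniform scheme, by Markov's inequality.

Let $A$ be the stack of $t$ scrambled copies. Each copy amplifies $m$ random columns, and these $t$ sets are disjoint with probability $1-o(1)$. On that event, the amplified columns form a square submatrix of $A$. Up to reordering, it is a diagonal matrix with entries of magnitude at least $\Lambda$, plus a matrix with entries of magnitude at most $2$. Its smallest singular value is at least $\Lambda-2tm\ge\Lambda/2$, so Lemma~\ref{lem:fano} applies with $\tau=\Lambda/2$.

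The support of $f$ meets an amplified column with probability at most $tm/\ell$. Otherwise every entry of $Af$ has magnitude at most $2\kappa T$. Conditioning on which case occurs gives
$$I(f;Af+\tau g')\le\log2+\frac{tm}\ell\,\kappa\log(2\ell)+\frac{tm(2\kappa T)^2}{2\tau^2}.$$
The middle term is $o(1)$. We may assume $C\le n^{1/q}$, so that $\log(1+T^2/\ell)\lesssim\log n$. Lemma~\ref{lem:fano} now gives $\kappa\log n\lesssim t\log n+tm\kappa^2T^2/\Lambda^2$. Since $\kappa/t$ is large, $T\ge\Lambda n^{-o(1)}$, which is the claim.
\end{proof}

\begin{thebibliography}{BGIKS08}

\bibitem[BA18]{BA18}
S.~Brugiapaglia and B.~Adcock.
Robustness to unknown error in sparse regularization.
{\em IEEE Trans. Inform. Theory}, 2018. arXiv:1705.10299.

\bibitem[BGIKS08]{BGIKS08}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss.
Combining geometry and combinatorics: a unified approach to sparse signal recovery.
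In {\em Allerton}, 2008. arXiv:0804.4666.

\bibitem[CCW16]{CCW16}
J.~Cahill, X.~Chen, and R.~Wang.
The gap between the null space property and the restricted isometry property.
{\em Linear Algebra Appl.}, 2016. arXiv:1506.03040.

\bibitem[CDD09]{CDD09}
A.~Cohen, W.~Dahmen, and R.~DeVore.
Compressed sensing and best $k$-term approximation.
{\em J. Amer. Math. Soc.}, 22:211--231, 2009.

\bibitem[DPW09]{DPW09}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Instance-optimality in probability with an $\ell_1$-minimization decoder.
{\em Appl. Comput. Harmon. Anal.}, 27:275--288, 2009.

\bibitem[FMT21]{FMT21}
V.~Feldman, A.~McMillan, and K.~Talwar.
Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling.
In {\em FOCS}, 2021.

\bibitem[FR13]{FR13}
S.~Foucart and H.~Rauhut.
{\em A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem[KW11]{KW11}
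F.~Krahmer and R.~Ward.
New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property.
{\em SIAM J. Math. Anal.}, 2011. arXiv:1009.0744.

\bibitem[MN16]{MN16}
T.~Morgan and J.~Nelson.
A note on reductions between compressed sensing guarantees.
arXiv:1606.00757, 2016.

\bibitem[NS19]{NS19}
V.~Nakos and Z.~Song.
Stronger $\ell_2/\ell_2$ compressed sensing; without iterating.
In {\em STOC}, 2019. arXiv:1903.02742.

\bibitem[PW11]{PW11}
E.~Price and D.~P. Woodruff.
$(1+\eps)$-approximate sparse recovery.
In {\em FOCS}, 2011. arXiv:1110.4414.

\bibitem[Woj10]{Woj10}
P.~Wojtaszczyk.
Stability and instance optimality for Gaussian measurements in compressed sensing.
{\em Found. Comput. Math.}, 10:1--13, 2010.

\end{thebibliography}

\end{document}
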